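\documentclass{article}
\usepackage{natbib,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\Est}{\widehat{\mathrm{P}}}
\newcommand{\est}{\widehat{\sigma}}

\begin{document}

\title{A Short Proof of Reliability for Causal-State Splitting Reconstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof that Causal-State Splitting Reconstruction, the algorithm
of Shalizi, Shalizi and Crutchfield, recovers a process's causal states from one
time series. A single martingale bound replaces the large-deviation analysis,
and the rest is partition refinement. We keep the original hypotheses on the
process and obtain the original conclusions: an exponentially small error
probability, finitely many errors almost surely, and convergence of the
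predictions at rate $N^{-1/2}$. The algorithm itself needs two repairs, because
the theorem is false as printed. The significance level must shrink with the
sample size, and determinization must not truncate histories. We give a
counterexample to each of the original rules.
\end{abstract}

\noindent\textbf{Keywords:} Pattern discovery, causal states, hidden Markov
models, consistency, partition refinement, time series

\section{Introduction}

To discover the pattern in a time series is to learn which differences between
pasts matter for the future. Computational mechanics makes this precise by
grouping pasts that give the same forecast into \emph{causal states}
\citep{CY,SC}. The Causal-State Splitting Reconstruction (CSSR) algorithm of
\citet{SSC} estimates these states without being told how many there are or how
they are connected. The main theorem of that paper says that CSSR is reliable.
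If there are finitely many causal states, each identified by some finite word,
and if long enough histories are examined, then the chance of a wrong answer
vanishes as the data accumulate.

Our proof has three steps. All the relevant word frequencies are close to their
means, with high probability. When they are, the statistical tests group the
words correctly by their next-symbol distributions. From that grouping,
splitting and pruning leave exactly the causal states. Beyond elementary facts
about finite Markov chains, the proof quotes only Azuma's inequality.

The theorem cannot be proved word for word. At a fixed significance level CSSR
fails on a fair coin with probability bounded away from zero, and with the
printed rule for its longest histories it fails on the even process. We
therefore state the property of the test on which the original argument relies,
and we discard the histories that the printed rule would truncate. No hypothesis
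on the process is added. We also show that the truncating rule is correct
precisely for Markov processes of order at most the history length.

We begin with the facts about causal states that we need, and then describe the
algorithm. The theorem is stated in Section~\ref{sec:reliability}, and its proof
is complete by the end of Section~\ref{sec:procedures}. After that we discuss
the parameters, give the counterexamples, and compare the argument with earlier
work.

\section{Computational Mechanics}

Let $\ldots S_{-1}S_0S_1\ldots$ take values in an alphabet of $k$ symbols. We
suppose it is \emph{conditionally stationary}, so that the law of the future
given the past does not depend on the time. Words are finite strings, and
$\lambda$ is the empty word.

\begin{definition}[Causal States]
Two infinite histories belong to the same \emph{causal state} when they give the
same law for the future. We identify a state $\sigma$ with this law, and write
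$\Prob(v|\sigma)$ for the probability that the future begins with the word $v$.
The law of the next symbol is the state's \emph{morph}.
\end{definition}

Null sets of histories are ignored, and we suppose that there are finitely many
states. If $\sigma$ emits the symbol $a$, conditioning shows that the next state
$\sigma a$ is given by
\begin{equation}
\Prob(v|\sigma a)=\Prob(av|\sigma)/\Prob(a|\sigma). \label{eq:update}
\end{equation}
So the states form a finite Markov chain. Its graph, with an edge
$\sigma\to\sigma a$ labeled $a$ whenever $\Prob(a|\sigma)>0$, is the
\emph{architecture}. Together with the morphs it makes up the
\emph{$\epsilon$-machine}.

The chain has run since time $-\infty$, so it has no transient states, and each
realization stays in one irreducible class. As in \citet{SSC}, the object to be
learned is the class that produced the data. We condition on this class, and so
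take the chain to be irreducible, with stationary distribution $\pi>0$. It may
be periodic, and the data need not start from $\pi$.

\subsection{Properties of Finite Histories}

Put $\Prob(w)=\sum_\sigma\pi(\sigma)\Prob(w|\sigma)$. A word is \emph{allowed}
if $\Prob(w)>0$, and $W_m$ is the set of allowed words of length at most $m$. An
allowed word has its own \emph{law} for the future,
$\Prob(v|w)=\Prob(wv)/\Prob(w)$, and hence its own morph. For allowed words,
write $u\sim w$ if they have the same law, and $u\sim_j w$ if
$\Prob(v|u)=\Prob(v|w)$ whenever $|v|\le j$. Thus $\sim_1$ is equality of
morphs.

\begin{proposition}\label{prop:refine}
(a) For $j\ge1$, we have $u\sim_{j+1}w$ if and only if $u\sim_j w$ and
$ua\sim_j wa$ for every symbol $a$ such that $wa$ is allowed.

(b) There is a $D\ge1$ such that $\sim_1,\ldots,\sim_D$ are all different and
$\sim_D$ equals $\sim$.
\end{proposition}

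\begin{proof}
Part (a) follows from $\Prob(av|w)=\Prob(a|w)\Prob(v|wa)$.

For (b), let $\mu_w$ be the conditional distribution of the state after $w$,
starting from $\pi$, so that
$\Prob(v|w)=\sum_\sigma\mu_w(\sigma)\Prob(v|\sigma)$. Then $u\sim_j w$ says that
$\mu_u-\mu_w$ is orthogonal to the span of the vectors
$(\Prob(v|\sigma))_\sigma$ with $|v|\le j$. These spans increase inside a
finite-dimensional space, so they are eventually constant, and from then on
$\sim_j$ equals $\sim$. Let $D\ge1$ be the first index at which $\sim_j$ equals
$\sim$. By (a), once two consecutive relations agree, so do all later ones.
Hence no two of $\sim_1,\ldots,\sim_D$ agree.
\end{proof}

\subsection{Synchronizing Words}

An allowed word \emph{synchronizes} to $\sigma$ if it leads to $\sigma$ from
every state that can emit it. The law of such a word is $\sigma$.

\begin{proposition}\label{prop:sync}
If some word $s$ synchronizes, then every allowed word $w$ has a synchronizing
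extension $wx$.
\end{proposition}

\begin{proof}
Follow a path labeled $w$. By irreducibility, continue it to a state that can
emit $s$, and then emit $s$.
\end{proof}

For the same reason, $s$ appears from any state within a bounded time, with
probability bounded below. Almost every history therefore contains $s$, and from
that point on the architecture tracks its state. To recover the architecture is
thus also to recover the partition of histories into causal states.

\section{Causal-State Splitting Reconstruction}

CSSR first groups words by their estimated morphs. It then splits the groups
until a group and a symbol determine the next group, and keeps the recurrent
ones.

\subsection{The Algorithm}

The inputs are data $S_1\ldots S_N$, a history length $L$ with $1\le L<N$, and a
two-sample test. For $|w|\le L$, let $\nu(w)$ count the times
$i\in\{L,\ldots,N-1\}$ at which $S_1\ldots S_i$ ends in $w$. Let $\nu(w,a)$
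count those at which also $S_{i+1}=a$. Only \emph{observed} words, those with
$\nu(w)>0$, are used. The estimated morph of $w$ is
$\Est(a|w)=\nu(w,a)/\nu(w)$.

An estimated state is a set of words. Its count is the sum of their counts, and
its morph is the average of their estimated morphs, weighted by count.

\medskip
\noindent\textbf{I. Initialize.} Begin with the single state $\{\lambda\}$.

\medskip
\noindent\textbf{II. Homogenize.} Take the observed words $aw$ of lengths
$1,\ldots,L$, shortest first.
\begin{enumerate}
\item Test $aw$ against the state containing $w$. If the test accepts, put it
there.
\item Otherwise, put it in the best-matching state for which the test accepts.
If there is none, create the state $\{aw\}$.
\item Update the morph of the state that received $aw$.
\end{enumerate}

\noindent\textbf{III. Determinize.} Set $m=L$.
\begin{enumerate}
\item For each observed word $wa$ with $|w|<m$, record the state containing $wa$
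as the \emph{successor} of $w$ on $a$.
\item Check whether two words shorter than $m$ share a state but differ in their
successors. If so, discard the words of length $m$, split every state according
to the recorded successors, lower $m$ by one, and return to step 1. The pieces
inherit their state's morph.
\item Give each state the transitions of its words shorter than $m$. Call a
state with no transitions a \emph{dead end}. Return the \emph{recurrent} states,
those that are not dead ends and can be reached again from every state they lead
to.
\end{enumerate}

The loop stops by $m=1$ at the latest. Procedures I and II are those of
\citet{SSC}. The original Procedure III keeps the words $w$ of length $L$, and
finds their successors by \emph{truncating} $wa$ to its last $L$ symbols. It
also prunes before splitting as well as after, whereas we prune only after.

\subsection{Example: The Even Process}\label{sec:even}

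The even process has two states. The first emits $0$ and stays, or emits $1$ and
moves to the second, with equal probabilities. The second emits $1$ and returns.
A word synchronizes exactly when it is allowed and contains a $0$. With $L=3$
and correct tests, Procedure II yields the four states below.
\[
\begin{array}{l|c|c|c}
\text{state} & \Prob(1|w) & \text{on }0 & \text{on }1\\ \hline
\est_1=\{\lambda,11\} & 2/3 & \est_3 & \est_2\\
\est_2=\{1,111\} & 3/4 & \est_3 & \est_1\\
\est_3=\{0,00,10,000,100,110,011\} & 1/2 & \est_3 & \est_4\\
\est_4=\{01,001,101\} & 1 & \text{none} & \est_3
\end{array}
\]
Procedure III splits nothing and returns $\est_3$ and $\est_4$, which is
correct. Truncation would send $011$ to $111$ on a $1$, making a false edge from
$\est_3$ to $\est_2$. The worked example of \citet[Sec.~3.2]{SSC} leaves this
edge out, as we do.

\section{Reliability and Rates of Convergence}\label{sec:reliability}

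We make the three assumptions of \citet[Sec.~4]{SSC}:
\begin{enumerate}
\item conditional stationarity;
\item finitely many causal states;
\item for each causal state $\sigma$, a word $w_\sigma$ that synchronizes to it.
\end{enumerate}

The distance between morphs is $d(q,q')=\sum_a|q(a)-q'(a)|$. Given $L$, let $p$
be the least value of $\Prob(w)$ on $W_{L+1}$. Let $\Delta$ be the least
distance between distinct morphs of words in $W_L$, with $\Delta=2$ if there is
only one morph.

\begin{definition}[Margin]
Let $0<t<\Delta/2$. The test has \emph{margin} $t$ if, in comparing a word and a
state whose counts are at least $pN/2$, it accepts when $d\le t$ and rejects
when $d\ge\Delta-t$.
\end{definition}

The original argument relies on a margin that does not depend on $N$
\citep[Sec.~4.2]{SSC}. Section~\ref{sec:parameters} shows which significance
levels provide one.

\begin{theorem}[Reliability]\label{thm:main}
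Under Assumptions 1--3, for every sufficiently large $L$ there are constants
$C,c>0$, depending only on the process and $L$, with the following property. If
the test has margin $t$ and $0<\eta\le t/2$, then with probability at least
\[
1-Ce^{-cN\eta^2}
\]
CSSR returns the true architecture, with every morph within $\eta$ of the truth.
\end{theorem}

\subsection{Convergence of the Estimated Morphs}

Azuma's inequality \citep{Azuma} says that a sum $M$ of at most $N$ martingale
differences, each bounded in absolute value by $b$, satisfies
$\Pr(|M|\ge x)\le2e^{-x^2/(2Nb^2)}$ for $x>0$.

Call the data \emph{$\eta$-typical} if only allowed words occur,
$\nu(w,a)\ge pN/2$ for all $wa\in W_{L+1}$, and every word in $W_L$ has its
estimated morph within $\eta$ of its true morph.

\begin{proposition}\label{prop:typical}
There are $C,c>0$ such that, for all $N>L$ and $0<\eta\le1$, the data are
$\eta$-typical with probability at least $1-Ce^{-cN\eta^2}$.
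\end{proposition}

\begin{proof}
Let $Y_i$ consist of the causal state at time $i-L$ and the next $L+1$ symbols
$S_{i-L+1}\ldots S_{i+1}$. This is a Markov chain on the pairs $(\sigma,v)$ with
$|v|=L+1$ and $\Prob(v|\sigma)>0$. It is irreducible because the causal-state
chain is, and its stationary distribution is $\pi(\sigma)\Prob(v|\sigma)$. Each
count $\nu(w)$ or $\nu(w,a)$ has the form $\nu=\sum_{i=L}^{N-1}f(Y_i)$, for an
indicator $f$ whose stationary mean $\bar f$ is $\Prob(w)$ or $\Prob(wa)$.

Let $Q$ be the transition matrix of $Y$. By irreducibility the kernel of $I-Q$
consists of the constants, so its range is the whole hyperplane of functions
with stationary mean zero. Write $f-\bar f=g-Qg$. Then
\[
\nu-N\bar f=\sum_{i=L}^{N-1}\bigl[g(Y_{i+1})-Qg(Y_i)\bigr]
  +g(Y_L)-g(Y_N)-L\bar f ,
\]
and the bracketed terms are martingale differences. Take $b>2\max|g|$ for all of
the finitely many $g$. If $N\delta\ge2(b+L)$, Azuma's inequality gives
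\[
\Pr\bigl(|\nu-N\bar f|>N\delta\bigr)\le2e^{-N\delta^2/(8b^2)} .
\]
Otherwise $N\delta^2\le4(b+L)^2$, and the same bound holds trivially once the
factor $2$ is replaced by a larger constant.

Put $\delta=p\eta/(4k)$ and take a union bound. With probability at least
$1-Ce^{-cN\eta^2}$, every count is within $N\delta$ of $N\bar f$. The counts
with $\bar f>0$ are then at least $pN/2$, and
\[
|\Est(a|w)-\Prob(a|w)|=\frac{|\nu(w,a)-\Prob(a|w)\nu(w)|}{\nu(w)}
\le\frac{2N\delta}{pN/2}=\frac{\eta}{k}.
\]
Sum over $a$. Finally, words that are not allowed almost surely never occur.
\end{proof}

\subsection{Analysis of the Procedures}\label{sec:procedures}

The rest of the proof is deterministic.

\begin{proposition}\label{prop:two}
If the data are $\eta$-typical and the test has margin $t\ge2\eta$, then
Procedure II returns the $\sim_1$-classes of $W_L$, each with its morph within
$\eta$ of the truth.
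\end{proposition}

\begin{proof}
Suppose the states are the $\sim_1$-classes of the words placed so far, as they
are at the start. Balls are convex, so each state's morph is within $\eta$ of
the true morph shared by its words. The estimated morph of the next word is
therefore within $2\eta\le t$ of the state with the same true morph, if there is
one, and at least $\Delta-2\eta\ge\Delta-t$ from every other state. So the word
joins its own class, or starts it.
\end{proof}

\begin{proposition}\label{prop:three}
For every sufficiently large $L$, Procedure III turns the $\sim_1$-classes of
$W_L$ into the true architecture.
\end{proposition}

\begin{proof}
Take $D$ from Proposition~\ref{prop:refine}(b). For each $1\le j<D$ choose a
pair of words related by $\sim_j$ but not by $\sim_{j+1}$. Let $L\ge D$ be so
large that $W_{L-D}$ contains these pairs and all the words $w_\sigma$.

By Proposition~\ref{prop:refine}(a) and induction, the states at the $j$th visit
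to step 1 are the $\sim_j$-classes of $W_{L-j+1}$. The chosen pairs force a
split for each $j<D$, and there is none for $j=D$. So the loop ends with the
$\sim$-classes of $W_{L-D+1}$. Identify each class with the law of its words.
Unless it is a dead end, a class has an edge for exactly those symbols to which
it gives positive probability, and each edge updates the law as in
(\ref{eq:update}).

Every causal state $\sigma$ appears, as the class of $w_\sigma$, and is not a
dead end since $|w_\sigma|\le L-D$. The causal states thus appear with exactly
their true edges. They form a closed, strongly connected set, and are all
returned.

Now start from any other class, containing $w$ say, and follow the word $x$ of
Proposition~\ref{prop:sync}. The path either stops at a dead end or arrives at
the law of $wx$, which is a causal state. In both cases the starting class is
not recurrent, and is not returned.
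\end{proof}

The returned states inherit their morphs from Procedure II. Propositions
\ref{prop:typical}, \ref{prop:two} and \ref{prop:three} therefore prove
Theorem~\ref{thm:main}. \hfill$\Box$

\subsection{Rates and the Choice of Parameters}\label{sec:parameters}

With $\eta=t/2$, the theorem bounds the probability of a wrong architecture by
$Ce^{-cNt^2/4}$. For a fixed margin this is exponentially small, and by the
Borel--Cantelli lemma there are almost surely only finitely many errors. Define
the prediction error as the largest distance between a returned morph and the
true one, or as $2$ if the architecture is wrong. Its expectation is at most
\[
\int_0^\infty Ce^{-cN\eta^2}\,d\eta+2Ce^{-cNt^2/4}=O(N^{-1/2}).
\]
The last two conclusions also hold for a shrinking margin, provided that
$Nt^2/\log N\to\infty$.

Consider the Kolmogorov--Smirnov test used by \citet{SSC}. Order the alphabet,
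and let $\kappa$ be the largest gap between the two cumulative distributions, so
that $d/(2k)\le\kappa\le d$. For counts $n$ and $n'$ the test rejects when
\[
\kappa\sqrt{nn'/(n+n')}>z ,
\]
where the critical value $z$ corresponds to a nominal significance level of
about $2e^{-2z^2}$. If both counts are at least $pN/2$, the square root lies
between $\sqrt{pN}/2$ and $\sqrt N$, since a word's count is at most $N$. Hence
the test has margin $t=z/\sqrt N$ whenever
\[
0<z/\sqrt N\le\gamma_0:=\Delta\sqrt p/(8k),
\]
and the error probability is then at most $Ce^{-cz^2/4}$. Taking
$z=\gamma\sqrt N$ with $0<\gamma\le\gamma_0$ gives all the conclusions above.
Taking $z=\log N$, which needs no knowledge of the process, gives all but the
exponential rate.

That rate cannot be had without some such knowledge. Let $\Prob_\theta$ be the
stationary binary chain that repeats its last symbol with probability
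$(1+\theta)/2$, where $0<\theta<1$. It has two causal states, and it gives each
sample at most $(1+\theta)^N$ times its probability under a fair coin. An
estimator consistent for $\Prob_\theta$ must therefore, for large $N$, return
two states for the coin with probability at least $\frac12(1+\theta)^{-N}$. If
it is consistent for every $\theta$, its error on the coin is not exponentially
small.

As for $L$, it is not enough that $L\ge\max_\sigma|w_\sigma|$. For $L\ge2$ this
holds both for the even process and for the Markov chain of order $L$ with the
same probabilities for words of length $L+1$. The two have the same
$\sim_1$-classes in $W_L$. Their architectures differ, since $1^L$ synchronizes
only the second.

\subsection{Failure of the Original Rules}\label{sec:failure}

Nothing in this section is used in the proof of Theorem~\ref{thm:main}. It shows
why the two repairs were made.

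\begin{proposition}
Fix $L\ge1$ and $z>0$. On a fair coin, the error probability of CSSR with the
Kolmogorov--Smirnov test is bounded away from zero as $N\to\infty$, with or
without truncation.
\end{proposition}

\begin{proof}
Put $\xi(w)=\sqrt N(\Est(1|w)-\frac12)$. For a finite, irreducible, aperiodic
Markov chain, the rows of the estimated transition matrix, centered and scaled
by $\sqrt N$, converge jointly to independent normal vectors, whose covariances
are positive multiples of the multinomial ones \citep{Billingsley}. Applied to
the chain of $L$-blocks, this shows that the $\xi(w)$ with $|w|=L$ tend to
independent nondegenerate normal variables. So for any $K$ there is a positive
limiting probability that $\xi(w)>K$ for all such words ending in $1$, and
$\xi(w)<-K$ for all those ending in $0$. By averaging, the same then holds for
shorter nonempty words.

With probability tending to one, all counts are at least $pN/2$. On the scale of
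$\xi$, a word then joins a state only if it is within $B=2z/\sqrt p$ of the
state's morph, and it moves that morph by at most $B$. Every word in a state is
thus within $|W_L|B$ of the state's first word. Take $K=|W_L|B$. No state can
then contain both a word ending in $0$ and a word ending in $1$. But the correct
answer is a single state that succeeds itself on both symbols, and such a state
contains words of both kinds.
\end{proof}

\begin{proposition}
Under the hypotheses of Proposition~\ref{prop:two}, run the original Procedure
III, giving each word its truncated successors on the symbols seen after it. It
returns the true architecture if and only if every allowed word of length $L$
synchronizes, that is, if and only if the process is Markov of order at most
$L$.
\end{proposition}

\begin{proof}
Under truncation the words of length $L$ form a closed, strongly connected
graph, to which every word leads. Pruning therefore removes none of them. Once
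the transitions are deterministic, any path labeled by a word $x$ of length $L$
ends at the state containing $x$. So the answer can be right only if every such
$x$ synchronizes.

Conversely, suppose they all do. Then truncating $wa$ does not change its law,
so splitting never separates words with the same law. By
Proposition~\ref{prop:refine}(a) and induction on $j$, words that share a state
when splitting stops are related by every $\sim_j$. The recurrent states are
therefore the laws of the words of length $L$, which are the causal states.
\end{proof}

Thus Theorem~\ref{thm:main} holds for the original Procedure III on Markov
processes of finite order. On every other process satisfying Assumptions 1--3,
including the even process, that procedure fails for all $L$.

Ignoring the truncated edges during the first pruning rescues the even process,
but not the theorem. Insert a marker $\#$ after each symbol of the even process.
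All words ending in a digit now share one morph, and every other nonempty word
has the morph of $0\#$, $1\#$, $0\#1\#$ or $1\#1\#$. For $L\ge5$ these five
classes are strongly connected without truncated edges. The first pruning
removes only $\lambda$, and splitting with truncation again makes every word of
length $L$ synchronize. In the true machine, no word without a $0$ does.

\section{Comparison with Earlier Work}

\subsection{The Original Argument}

The only earlier argument for the theorem that we know is that of \citet{SSC};
see also \citet[ch.~5]{Thesis}. \citet{SS} restate the result without proof.
\citet{HK} adapt CSSR to noisy data, and \citet{PG} study its failure to be
minimal on finite samples.

The original argument bounds each morph given its random count, using
Scheff\'e's identity and Chernoff's inequality. It then controls the counts by
the ergodic theorem and by large-deviation theory for Markov chains, transfers
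that bound from states to words, and combines the estimates. Our
Proposition~\ref{prop:typical} does all of this in one step, by treating
numerators and denominators alike as sums along a single chain. It also covers
words that do not synchronize. CSSR tests those words too, and the symbols
following them need not be independent samples.

The original analysis of Procedure III extends histories as far as it pleases,
which the algorithm cannot do. Proposition~\ref{prop:refine}(b) shows that a
fixed number of symbols is enough. Our counterexamples concern the printed
algorithm. As we recall, its authors' software gives the longest histories
special treatment when finding transient states, and we make no claim about that
code.

\subsection{Related Techniques}

The tools used here are classical. Proposition~\ref{prop:refine}(a) is the
partition refinement of \citet{Moore}, and (b) is the dimension argument for
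probabilistic automata \citep{Paz}, which \citet{W1} also applies to
$\epsilon$-machines. Combining the equation $f-\bar f=g-Qg$ with a martingale
bound is the method of \citet{GO}. Proposition~\ref{prop:two} is the
triangle-inequality argument of \citet{SSC}, arranged as an induction.

Comparing only those nodes of a finite tree that have enough depth beneath them
goes back to \citet{TB} and \citet{CY}. For synchronization, and the transience
of unsynchronized histories, see \citet{Upper} and \citet{TC}. Tests tuned to
the sample size are used for stochastic automata by \citet{CO}, and for memory
words by \citet{MW}. Our lower bound on the error rate is a standard change of
measure.

Consistency is also known for estimators that search over candidate machines.
\citet{WF} use a penalized description length, for aperiodic sources. \citet{W2}
uses a minimum-distance estimator on prescribed classes, building on the
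identifiability theorem of \citet{W1}. Neither estimator needs synchronizing
words, but these results do not determine what CSSR returns.

\section{Conclusion}

\subsection{Future Directions}

The history length required in Proposition~\ref{prop:three} depends on the
unknown process, and it would be useful to choose it from the data. Assumption 3
enters the proof only in that proposition. Removing it would call for a splitting
rule that works when the laws of finite words merely approach the causal states.

\subsection{Summary}

We have proved CSSR reliable for every conditionally stationary process with
finitely many causal states, each having a synchronizing word. The proof
consists of one concentration bound and two inductions, together with the fact
that an increasing chain of subspaces of a finite-dimensional space stops. It
requires a test with a margin and a determinization step that does not truncate.
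With a fixed significance level, or with truncation, the theorem is false.

\end{document}
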